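# On global stability in uniform norm without growth conditions: derivative-dependent functionals of finite type for systems with interval delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov-Krasovskii functional that involves the time-derivative of the state proves stability only for initial conditions with a square integrable derivative. For globally Lipschitz systems, global stability is known to extend to continuous initial conditions measured in uniform norm. This extension fails for a cubic system with a fixed delay and a quadratic functional. We prove that it holds for every locally Lipschitz system with discrete delays, with no growth condition, when the functional is common to all delays in a product of nondegenerate intervals and is of *finite type*. This class contains all quadratic and polynomial functionals, and all functions of finitely many point values and integrals with polynomial or exponential weights. The result covers asymptotic and input-to-state stability. For quadratic functionals that decay exponentially, it gives an estimate whose constants do not depend on the vector field. We also determine what remains true without any assumption on the functional, for delays varying arbitrarily in such intervals. The extension always holds if the delayed signals are scalar, and it can fail otherwise. If they have dimension $m$, Hölder initial conditions of exponent $\alpha$ decide global stability for all systems exactly when $\alpha\le 1/m$.

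## I. Introduction

Delays induced by a network usually have known bounds but no known rate of variation. The standard tool for such fast-varying delays is a Lyapunov-Krasovskii functional that involves the time-derivative of the trajectory and is the same for all admissible delay values [2], [3], [4]. Such a functional is defined on the Sobolev space $W$ of histories with a square integrable derivative. It gives no direct information on the other continuous initial conditions, and its estimates deteriorate when the initial condition oscillates.

Lhachemi and Shorten [1] showed that stability in $W$ implies stability in uniform norm, because every solution enters $W$ after one delay period. Their global result assumes a globally Lipschitz vector field, which controls the solution during that period. They proposed input-to-state stability (ISS) as a further direction.

Later work showed that this first period is a real obstruction. Global asymptotic stability is uniform if and only if reachable sets are bounded, and for forward complete systems it is automatically uniform in Sobolev and Hölder norms [5]. Mancilla-Aguilar and Haimovich [6] constructed a globally asymptotically stable system with unbounded reachable sets. Together, these results show that stability in $W$ need not imply stability in uniform norm for a fixed delay. The available criteria for bounded reachable sets require information on irregular data: a functional defined on all continuous histories [5], [8], or forward completeness for all bounded measurable inputs or histories [6], [7]. A functional on $W$ does not directly provide this information.

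This paper asks when the functional on $W$ is nevertheless enough. We consider locally Lipschitz systems with discrete delays, impose no growth condition, and obtain the following answers.

- **Functionals of finite type.** If such a functional is valid for all delays in a product of nondegenerate intervals, then reachable sets are bounded in uniform norm (Theorem III.2). This gives global Lyapunov-Krasovskii theorems for asymptotic stability and ISS (Corollary III.6). For quadratic functionals, it gives an exponential estimate that is independent of the vector field (Theorem III.7).
- **Arbitrary functionals.** For delays varying arbitrarily in such intervals, stability in $W$ suffices when each delay acts on a scalar signal. It does not suffice for signals of dimension $m\ge2$, and the critical Hölder exponent is $1/m$ (Theorem III.10).
- **Fixed delays.** A quadratic functional suffices for polynomial vector fields of degree two (Proposition III.12), but not for degree three (Section II-B).

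The first result is the main one. Its proof replaces the irregular initial condition by a random smooth one. At any time, the law of this initial condition can be changed so that it surely takes a prescribed value, without changing the expectation of the functional. The construction combines three ideas from other fields: a Lusternik-Schnirelmann argument of the kind used for Lebesgue's covering theorem in [9], [10], interpolation at Fekete points, and $d$-wise independent random bits [11]. We prove the versions that we need.

Section II gives the setting and a motivating example. Section III contains the main results, and Section IV concludes.

**Notation.** The Euclidean norm is $|\cdot|$. Given $h_M>0$, $\mathcal C$ is the space of continuous functions $[-h_M,0]\to\mathbb R^n$ with the uniform norm $\|\cdot\|_\infty$. For $0<\alpha\le1$, $\mathcal C^{0,\alpha}$ is the corresponding Hölder space with its usual norm. The space $W$ consists of the absolutely continuous $\phi\in\mathcal C$ for which
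$$\|\phi\|_W^2=|\phi(0)|^2+\int_{-h_M}^0|\dot\phi(\theta)|^2\,d\theta<\infty .$$
We write $x_t(\theta)=x(t+\theta)$ for $\theta\in[-h_M,0]$, and $D^+V$ for the upper right Dini derivative of $t\mapsto V(x_t)$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The letter $\Lambda$ denotes constants that may change from line to line.

## II. Context and motivating example

### A. Definitions

We study the system
$$\dot x(t)=f\big(x(t),\,C_1x(t-h_1(t)),\dots,C_px(t-h_p(t)),\,u(t)\big),\qquad x_0=\phi. \tag{1}$$
The map $f$ is locally Lipschitz with $f(0)=0$, and the input $u$ is measurable and essentially bounded. Each $C_i\in\mathbb R^{m_i\times n}$ has full row rank, and $C_ix(t-h_i(t))$ is called the $i$-th *channel*. The delay $h=(h_1,\dots,h_p)$ belongs to the set $\mathcal H$ of measurable functions with values in
$$A=\prod_{i=1}^p[\underline h_i,\overline h_i],\qquad 0\le\underline h_i<\overline h_i\le h_M. \tag{2}$$
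The only exceptions to (2) are Sections II-B and III-D, where $A$ is a single point.

Solutions are understood in the sense of Carathéodory. Every bounded Borel initial condition gives a unique maximal solution, which is global unless it is unbounded. A solution is called *frozen* if $x_0\in W$ and both $h\in A$ and $u$ are constant.

**Definition II.1.** Let $X$ be $\mathcal C$, $W$ or $\mathcal C^{0,\alpha}$. System (1) is *$(X,\mathcal H)$-ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution with $\phi\in X$ and $h\in\mathcal H$ is global and satisfies
$$|x(t)|\le\beta(\|\phi\|_X,t)+\gamma(\|u\|_\infty),\qquad t\ge0.$$
It is *$(X,\mathcal H)$-uniformly globally asymptotically stable* (UGAS) if this holds for $u=0$. It is *$(X,\mathcal H)$-globally exponentially stable* (GES) if, in addition, $\beta(s,t)=\Lambda e^{-\kappa t}s$ with $\kappa>0$.

UGAS is ISS for a system without input. Each statement on ISS below therefore includes the corresponding statement on UGAS.

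**Definition II.2.** System (1) is *robustly forward complete* (RFC) if, for all $R,T>0$, the solutions with $\phi\in\mathcal C$, $\|\phi\|_\infty\le R$, $\|u\|_\infty\le R$ and $h\in\mathcal H$ exist on $[0,T]$ and are uniformly bounded there.

The next two lemmas are standard in substance. They also hold when $A$ is a point.

**Lemma II.3.** *Let $x$ be a solution on $[0,T]$ with data $(\phi,h,u)$, where $\phi\in\mathcal C$. Let Borel functions $\phi^k$ tend to $\phi$ uniformly. Let $h^k\in\mathcal H$ and uniformly bounded $u^k$ tend to $h$ and $u$ almost everywhere. Then the corresponding solutions $x^k$ exist on $[0,T]$ for large $k$. Moreover, $x^k\to x$ uniformly and $\dot x^k\to\dot x$ in $L^2(0,T)$.*

**Proof.** Let $e_k(t)=\sup_{[-h_M,t]}|x^k-x|$. As long as $e_k\le1$, we have $|\dot x^k-\dot x|\le\Lambda(e_k+\delta_k)$, where
$$\delta_k(t)=|u^k(t)-u(t)|+\sum_i|x(t-h_i^k(t))-x(t-h_i(t))|.$$
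By dominated convergence, $\delta_k\to0$ in $L^2(0,T)$. Grönwall's inequality gives the result. □

Consequently, Definitions II.1 and II.2 are unchanged if the delays are required to be continuous, as in [1]. They are also unchanged if the delays and inputs are required to be piecewise constant; compare [12].

**Lemma II.4.** *Let $X$ be $W$ or $\mathcal C^{0,\alpha}$. System (1) is $(\mathcal C,\mathcal H)$-ISS if and only if it is RFC and $(X,\mathcal H)$-ISS.*

**Proof.** Necessity holds because $X$ embeds continuously in $\mathcal C$. Sufficiency is the smoothing argument of [1], with RFC in place of the Lipschitz bound, as in [5].

Put $s=\|\phi\|_\infty+\|u\|_\infty$. By RFC, there is a nondecreasing function $L$ such that $|\dot x(t)|\le L(s)(\|x_t\|_\infty+\|u\|_\infty)$ on $[0,h_M]$. Grönwall's inequality then bounds both $|x|$ and $|\dot x|$ on this interval by a $\mathcal K_\infty$ function of $s$. Hence $\|x_{h_M}\|_X\le\sigma(s)$ for some $\sigma\in\mathcal K_\infty$. It remains to apply the estimate in $X$ from time $h_M$ on, and to use $s\le\max(2\|\phi\|_\infty,2\|u\|_\infty)$. □

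### B. Motivating example

Let $z\in\mathbb R$, $w\in\mathbb C\simeq\mathbb R^2$ and $h_M=1$. Consider
$$\dot z(t)=-z(t),\qquad \dot w(t)=-w(t)+\mathrm i\,|w(t)|^2\big(w(t)-z(t-1)\big). \tag{3}$$
This cubic system has the same cascade form as the example of [6]. We show that a quadratic functional proves it GES in $W$, and that a solution with a continuous initial condition escapes in finite time.

Put $v(t)=w(t)-z(t-1)$ and $g=z+\dot z$, so that $g(t)=0$ for $t>0$. Define
$$V(x_t)=z(t)^2+|v(t)|^2+\int_{-1}^0e^{1+\theta}g(t+\theta)^2\,d\theta .$$
Since $z(0)-e^{-1}z(-1)=\int_{-1}^0e^\theta g(\theta)\,d\theta$, there are $k_1,k_2>0$ with
$$k_1|\phi(0)|^2\le V(\phi)\le k_2\|\phi\|_W^2,\qquad\phi\in W. \tag{4}$$
From $\dot v=-v+\mathrm i|w|^2v-g(t-1)$ we get $\frac{d}{dt}|v|^2\le-|v|^2+g(t-1)^2$. Hence $\dot V\le-V$, and (3) is GES in $W$.

Now write $w=\rho^{-2}e^{\mathrm i\vartheta}$ and replace $z(t-1)$ by the feedback $y=-\rho\sin\vartheta$. This gives
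$$\dot\rho=\tfrac12(\rho-\sin^2\vartheta),\qquad\dot\vartheta=\rho^{-4}+\rho^{-1}\sin\vartheta\cos\vartheta .$$
For $0<\rho\le1/10$, the function $G=\rho-\frac18\rho^4\sin2\vartheta$ satisfies $|G-\rho|\le\rho/100$ and
$$\dot G=\tfrac\rho2-\tfrac14-\tfrac12\rho^3\dot\rho\sin2\vartheta-\tfrac18\rho^3\cos2\vartheta\sin2\vartheta\le-\tfrac16 .$$
Start from $w(0)=400$, where $G=\rho=1/20$. Then $\rho$ stays below $1/10$ and tends to zero at some time $T\le3/10$. Thus $|w(t)|\to\infty$ and $y(t)\to0$ as $t\to T$. Set $z(\theta)=y(\theta+1)$ for $\theta<T-1$ and $z(\theta)=0$ otherwise. This initial condition is continuous, and the solution of (3) escapes at time $T$.

The functional above is tied to the delay value $1$. We show next that such an escape is impossible when a quadratic functional is valid on an interval of delays, however short.

## III. Main results

### A. Functionals ensuring the equivalence of $(W,\mathcal H)$ and $(\mathcal C,\mathcal H)$ stability properties

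**Definition III.1.** A *moment* is either a component of a point value $\phi(\theta_1)$, or an integral
$$\int_{\theta_1}^{\theta_2}a(\theta)\,g\big(\phi(\theta),\dot\phi(\theta)\big)\,d\theta . \tag{5}$$
Here $a$ is an exponential polynomial, that is, a solution of a homogeneous linear differential equation with constant coefficients. The function $g$ is continuous and such that (5) exists for all $\phi\in W$.

A functional $V:W\to\mathbb R$ is *of finite type* if
$$V(\phi)=P(I(\phi),\phi),$$
where $I$ is a finite list of moments and, for some $d\ge1$, every $P(c,\cdot)$ is a polynomial of degree at most $d$ on $W$. This means that its restriction to each finite-dimensional subspace is such a polynomial. The dependence of $P$ on $c$ is arbitrary.

Every quadratic or polynomial functional is of finite type, whatever its kernels. So is
$$V_0(\phi(0))+\int_{-h_M}^0\int_\theta^0e^{\kappa s}g\big(\phi(s),\dot\phi(s)\big)\,ds\,d\theta$$
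for arbitrary $V_0$, as is any nonlinear function of finitely many such terms. The class is closed under sums and products.

**Theorem III.2.** *Consider (1) with the delay set (2). Let $V$ be of finite type and bounded on bounded subsets of $W$. Assume that $V(\phi)\ge\omega_1(|\phi(0)|)$ for some $\omega_1\in\mathcal K_\infty$. Assume also that there are $\lambda\ge0$ and $\gamma\in\mathcal K$ such that every frozen solution satisfies, as long as it exists,*
$$V(x_t)\le e^{\lambda t}\big(V(x_0)+t\,\gamma(|u|)\big). \tag{6}$$
*Then (1) is RFC. In particular,*
$$(W,\mathcal H)\text{-ISS}\iff(\mathcal C,\mathcal H)\text{-ISS}.$$

The proof uses two lemmas. The first handles the arbitrary dependence of $V$ on the moments. Related covering theorems can be found in [9], [10].

**Lemma III.3.** *Let $Y$ be a closed cube centered at the origin of a Euclidean space, and let $F:Y^{N+1}\to\mathbb R^N$ be continuous. Write $z=(z_0,\dots,z_N)$ with $z_j\in Y$. Then there are a level set $Z$ of $F$ and an index $j$ such that $\{z_j:z\in Z\}=Y$.*

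**Proof.** The case $N=0$ is trivial. Let $N\ge1$ and suppose that the conclusion fails. For each value $c$ of $F$ and each $j$, the compact set $\{z_j:F(z)=c\}$ then omits an interior point $y_{c,j}$ of $Y$. By compactness, $c$ has an open neighborhood $O_c$ such that $F(z)\in O_c$ implies $z_j\ne y_{c,j}$ for all $j$.

Put $\varepsilon=1/(2N+2)$. For $0\le j\le N$, let $\mathcal F_j$ be the family of pairwise disjoint closed cubes
$$\delta\Big(\mathbf k+\tfrac{j}{N+1}(1,\dots,1)+[\varepsilon,1-\varepsilon]^N\Big),\qquad\mathbf k\in\mathbb Z^N.$$
Each of the $N$ coordinates of a point excludes that point from at most one family. Hence the $N+1$ families together cover $\mathbb R^N$. Choose $\delta$ so small that the intersection of each cube with the range of $F$ lies in some $O_c$.

The sets $E_j=F^{-1}(\bigcup\mathcal F_j)$ cover $Y^{N+1}$. Each $E_j$ is a finite disjoint union of compact sets, on each of which $z_j$ omits an interior point of $Y$. Radial projection from these points gives a continuous map $r_j:E_j\to\partial Y$ with $r_j(z)=z_j$ whenever $z_j\in\partial Y$. Extend $r_j$ by $r_j(z)=z_j$ to the closed set $\{z:z_j\in\partial Y\}$, and then to $Y^{N+1}$ by Tietze's theorem.

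Each scalar component of $r=(r_0,\dots,r_N)$ has opposite signs on the corresponding pair of opposite faces of $Y^{N+1}$. By the Poincaré-Miranda theorem, $r$ vanishes at some $z$. But $z$ belongs to some $E_j$, so that $r_j(z)\in\partial Y$. This is a contradiction. □

The second lemma handles the polynomial dependence. It is known, with much smaller values of $K$; see [11, Thm. 27].

**Lemma III.4.** *For $d\ge1$ and $0<q<1$, there are $K$ and a random vector $\epsilon\in\{0,1\}^K$ that is never zero, such that any $d$ coordinates are independent and each equals $1$ with probability $q$.*

**Proof.** Take an integer $L\ge q^{-(d+1)}$ and put $K=(d+1)L$. Partition $\{1,\dots,K\}$ into sets $T_1,\dots,T_L$ of size $d+1$. Identify vectors with subsets, let $\pi$ be the product law with parameter $q$, and put
$$\pi'=\pi-\frac{\pi(\emptyset)}L\sum_{l=1}^L\sum_{S\subset T_l}(-1)^{|S|}\delta_S .$$
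A function of at most $d$ coordinates ignores some coordinate in each $T_l$, so every inner sum annihilates it. Hence $\pi'$ and $\pi$ have the same $d$-dimensional marginals. Moreover, $\pi'(\emptyset)=0$. For nonempty $S\subset T_l$ we have $\pi(S)\ge q^{d+1}\pi(\emptyset)\ge\pi(\emptyset)/L$, so $\pi'\ge0$. Thus $\pi'$ is the required law. □

We now construct the random initial conditions. Let $\Theta$ be the finite set of evaluation points and integration endpoints that occur in $I$. By (2), for every small $\tau>0$ there are pairwise disjoint intervals $J_i=[s_i,s_i+\tau]$ with
$$[s_i-\tau,s_i+\tau]\subset(-\overline h_i,-\underline h_i)\setminus\Theta,\qquad1\le i\le p. \tag{7}$$
Channel $i$ can thus read every point of $J_i$ at every time $t\in[0,\tau]$. Let $J=\bigcup_iJ_i$, and let $\mathcal B$ be the space of smooth functions $\mathbb R\to\mathbb R^n$ supported in $J$. Put $\bar m=m_1+\dots+m_p$, and write $y=(y_1,\dots,y_p)\in\mathbb R^{\bar m}$ with $y_i\in\mathbb R^{m_i}$.

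**Proposition III.5.** *Let $V$ be of finite type, and let $Y\subset\mathbb R^{\bar m}$ be a closed cube centered at the origin. There are $\ell>0$ and finitely supported probability measures $\nu$ and $\nu_y$, $y\in Y$, on $\mathcal B$ with the following properties.*

*(a) For every $b\in\operatorname{supp}\nu_y$ and every $i$, we have $C_ib=y_i$ on a subinterval of $J_i$ of length $\ell$.*

*(b) If $t\in[0,\tau]$ and $\psi\in W$ vanishes on $J-t$, then for every $y\in Y$,*
$$\int V(\psi+b_t)\,d\nu_y(b)=\int V(\psi+b_t)\,d\nu(b).$$

**Proof.** *Step 1: reduction to finitely many constraints.* For each moment (5), the translates of $a$ span a finite-dimensional space. Choose a basis $(a_l)$ of this space. Let $\Gamma:\mathcal B\to\mathbb R^N$ list the numbers
$$\int_{J_i}a_l(s)\big[g(b(s),\dot b(s))-g(0,0)\big]\,ds$$
for all integral moments in $I$ and all $i,l$. The map $\Gamma$ is continuous on finite-dimensional subspaces, and additive on functions with disjoint supports.

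Let $t,\psi$ be as in (b). By (7), adding $b_t$ to $\psi$ changes none of the point values in $I$. Each $J_i-t$ lies either inside or outside a given integration range. If it lies inside, it changes that moment by
$$\int_{J_i}a(s-t)\big[g(b(s),\dot b(s))-g(0,0)\big]\,ds.$$
Therefore $I(\psi+b_t)$ depends on $b$ only through $\Gamma(b)$.

*Step 2: fixing the moments.* Put $D=\binom{\bar m(N+1)+d}{d}$ and $q=1/D$, and take $K$ from Lemma III.4. For $1\le i\le p$, $0\le j\le N$ and $1\le k\le K$, choose smooth scalar functions $\varphi_{ijk}$ with pairwise disjoint supports. We require that $\varphi_{ijk}$ be supported in $J_i$ and equal $1$ on an interval of some common length $\ell>0$.

Let $C_i^+$ be a right inverse of $C_i$. For $z\in Y^{N+1}$, with $z_j=(z_{j1},\dots,z_{jp})$, define
$$B_kz=\sum_{i,j}\varphi_{ijk}\,C_i^+z_{ji}\in\mathcal B .$$
Apply Lemma III.3 to $\Gamma\circ B_k$. It gives a compact set $Z_k$ on which $\Gamma\circ B_k$ is constant. For every $y\in Y$, this set contains a point $z^{k,y}$ that has $y$ as one of its $N+1$ blocks.

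*Step 3: creating an atom at $z^{k,y}$.* Fix $k$. The restrictions to $Z_k$ of the polynomials of degree at most $d$ form a space of dimension $D'\le D$. Choose points $\zeta_1,\dots,\zeta_{D'}\in Z_k$ that maximize the modulus of the interpolation determinant of a basis of this space. The maximum is positive. By Cramer's rule, the associated Lagrange functions satisfy $|L_r|\le1$ on $Z_k$. Every polynomial $Q$ of degree at most $d$ satisfies $Q=\sum_rQ(\zeta_r)L_r$ on $Z_k$, and in particular $\sum_rL_r=1$.

It follows that
$$\mu_k=\frac1{D'}\sum_r\delta_{\zeta_r},\qquad\mu_{k,y}=\frac1{1-q}\sum_r\Big(\frac1{D'}-qL_r(z^{k,y})\Big)\delta_{\zeta_r}$$
are probability measures on $Z_k$, and that
$$\int Q\,d\mu_k=q\,Q(z^{k,y})+(1-q)\int Q\,d\mu_{k,y}\qquad\text{if }\deg Q\le d. \tag{8}$$

*Step 4: the measures.* Both $\nu$ and $\nu_y$ are laws of $b=\sum_kB_kz^k$ for random points $z^k\in Z_k$. For $\nu$, the $z^k$ are independent with laws $\mu_k$. For $\nu_y$, first draw $\epsilon$ as in Lemma III.4. Set $z^k=z^{k,y}$ when $\epsilon_k=1$, and draw the remaining $z^k$ independently with laws $\mu_{k,y}$. Since some $\epsilon_k$ equals $1$, property (a) holds.

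The value $\Gamma(b)=\sum_k\Gamma(B_kz^k)$ is constant on $Z_1\times\dots\times Z_K$. By Step 1, $V(\psi+b_t)$ agrees on this set with a polynomial of degree at most $d$ in $(z^1,\dots,z^K)$. Each monomial involves at most $d$ of the $z^k$. These are independent under both laws, and by (8) the corresponding factors have the same expectations. This proves (b). □

**Proof of Theorem III.2.** Fix $R>0$. Choose a cube $Y$ that contains all vectors $(C_1\xi_1,\dots,C_p\xi_p)$ with $|\xi_i|\le R$, and apply Proposition III.5. Fix a smooth scalar function $\varrho$ that vanishes on $J$ and satisfies $\varrho(0)=1$.

Let $x$ be a solution on $[0,T]$, where $T\le\tau$, $\|\phi\|_\infty\le R$ and $\|u\|_\infty\le R$. Assume first that $\phi$, $h$ and $u$ are step functions. Define $\tilde x=\varrho\,x(0)$ on $[-h_M,0]$ and $\tilde x=x$ on $[0,T]$. Then $\tilde x_t\in W$ vanishes on $J-t$. Put
$$U(t)=\int V(\tilde x_t+b_t)\,d\nu(b).$$

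Choose a finite partition $(t_k)$ of $[0,T]$ with steps at most $\ell$. We can arrange that, on each $(t_k,t_{k+1})$, the functions $h$ and $u$ are constant and each channel is of one of two kinds:

1. it reads $x$ only at nonnegative times;
2. it reads a constant value $y_i$ of $C_i\phi$.

Fix one such interval, and set $y_i=0$ for the channels of the first kind. Then $y\in Y$. Let $b\in\operatorname{supp}\nu_y$. For a channel of the second kind, property (a) gives an interval $[\sigma_i,\sigma_i+\ell]\subset J_i$ on which $C_i(\tilde x+b)=y_i$. Replace its delay by the constant $t_k-\sigma_i$, which is admissible by (7). Keep the delays of the other channels.

Since $b$ vanishes on $[0,\infty)$, every channel now reads from $\tilde x+b$ exactly what it previously read from $x$. Hence $\tilde x+b$ is a frozen solution on $[t_k,t_{k+1}]$, and (6) applies to it. Integrate this inequality with respect to $\nu_y$ and use (b) at both endpoints. With $\Delta=t_{k+1}-t_k$, we obtain
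$$U(t_{k+1})\le e^{\lambda\Delta}\big(U(t_k)+\Delta\,\gamma(R)\big).$$
The function $U$ does not depend on $y$, so these inequalities can be chained:
$$\omega_1(|x(T)|)\le U(T)\le e^{\lambda\tau}\big(U(0)+\tau\gamma(R)\big). \tag{9}$$
Since $\nu$ has finite support and $|x(0)|\le R$, the right side is bounded in terms of $R$ alone.

By Lemma II.3, the resulting bound on $|x(T)|$ also holds for continuous $\phi$ and measurable $h,u$. All these solutions therefore exist on $[0,\tau]$ and are uniformly bounded there. The time $\tau$ does not depend on $R$, so iteration proves RFC. The last assertion follows from Lemma II.4. □

### B. Lyapunov-Krasovskii theorems without growth conditions

For systems (1) and functionals of finite type, the next result removes the global Lipschitz assumption from the Lyapunov-Krasovskii theorem of [1]. It also gives an ISS version.

**Corollary III.6.** *Consider (1) with the delay set (2). Let $V$ be continuous on $W$ and of finite type, with*
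$$\omega_1(|\phi(0)|)\le V(\phi)\le\omega_2(\|\phi\|_W),\qquad\omega_1,\omega_2\in\mathcal K_\infty .$$

*(i) If $D^+V\le-\omega_3(|x(t)|)$ along frozen solutions with $u=0$, where $\omega_3\in\mathcal K$, then (1) is $(\mathcal C,\mathcal H)$-UGAS.*

*(ii) If $D^+V\le-\omega_3(V(x_t))+\gamma(|u|)$ along frozen solutions, where $\omega_3\in\mathcal K_\infty$ and $\gamma\in\mathcal K$, then (1) is $(\mathcal C,\mathcal H)$-ISS.*

**Proof.** For $x_0\in W$, the map $t\mapsto x_t$ is continuous in $W$. The Dini inequalities can therefore be integrated. They give (6) with $\lambda=0$, for the system without input in case (i). By Theorem III.2 and Lemma II.3, it suffices to prove the estimates in $W$ for piecewise constant $h$ and $u$. The assumed inequalities remain valid for such signals.

In case (ii), the comparison lemma gives
$$V(x_t)\le\beta_0(V(\phi),t)+\omega_3^{-1}\big(2\gamma(\|u\|_\infty)\big)$$
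for some $\beta_0\in\mathcal{KL}$, and ISS in $W$ follows.

In case (i), we have $|x(t)|\le\omega_1^{-1}(\omega_2(\|\phi\|_W))$. For $\|\phi\|_W\le R$, it follows that $|\dot x|\le M$ on $[0,\infty)$, where $M>0$ depends only on $R$. Given $\varepsilon>0$, use (1) to choose $\delta>0$ such that $|x|\le\delta$ on $[t-2h_M,t]\subset[0,\infty)$ implies $\omega_2(\|x_t\|_W)\le\omega_1(\varepsilon)$. In that event, $|x|\le\varepsilon$ from time $t$ on.

On any interval $[2kh_M,2(k+1)h_M]$ where $|x|$ somewhere exceeds $\delta$, the functional drops by at least $\omega_3(\delta/2)\min(h_M,\delta/(2M))$. The number of such intervals is thus bounded in terms of $R$ and $\varepsilon$. This proves uniform attractivity, and hence a $\mathcal{KL}$ estimate. □

The exponential estimate of [1] contains a factor $e^{Lh_M}$, where $L$ is the Lipschitz constant. For quadratic functionals, all dependence on the vector field can be removed.

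**Theorem III.7.** *Consider (1) with the delay set (2) and $u=0$. Let $V$ be a quadratic form on $W$ that satisfies (4). Assume that $V(x_t)\le e^{-2\kappa t}V(x_0)$ along frozen solutions, where $\kappa\ge0$. Then*
$$|x(t)|\le\Lambda e^{-\kappa(t-h_M)}\|\phi\|_\infty$$
*for all $\phi\in\mathcal C$, $h\in\mathcal H$ and $t\ge0$. The constant $\Lambda$ depends only on $k_2/k_1$, $h_M$, $A$ and $C_1,\dots,C_p$.*

**Proof.** Normalize $k_1=1$. All constants below have only the stated dependence. Note that $\sqrt V$ is a continuous seminorm on $W$. Choose $\tau$ in (7) so that $h_M/\tau$ is an integer.

Here there are no moments and $d=2$, so the measures of Proposition III.5 can be chosen independently of $V$ and $f$. By homogeneity, those for the radius $R$ can be taken to be dilations of those for the radius $1$. Thus (9) gives $U(T)\le\Lambda R^2$. Some $b\in\operatorname{supp}\nu$ then satisfies $V(\tilde x_T+b_T)\le\Lambda R^2$, and $\|b_T\|_W\le\Lambda R$. Therefore
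$$|x(T)|\le\sqrt{V(\tilde x_T)}\le\Lambda\|\phi\|_\infty,\qquad0\le T\le\tau. \tag{10}$$
By Lemma II.3, this holds for all $\phi\in\mathcal C$ and $h\in\mathcal H$. Iteration gives $|x|\le\Lambda\|\phi\|_\infty$ on $[-h_M,h_M]$.

It remains to bound $V(x_{h_M})$. Let $\bar x$ be the piecewise affine interpolant of $x$ on $[0,h_M]$ at the points $t_k=k\tau$. Let $\psi^k$ equal $x-\bar x$ on $[t_{k-1},t_k]$ and zero elsewhere on $\mathbb R$. Apply (10), with $T=\tau$, to the solution restarted at $t_{k-1}$. The corresponding $\tilde x_\tau$ differs from $\psi^k_{t_k}$ by a function of $W$-norm at most $\Lambda\|\phi\|_\infty$. Hence
$$\sqrt{V(\psi^k_{t_k})}\le\Lambda\|\phi\|_\infty .$$

The support of $\psi^k$ lies in an interval of length $\tau$, while $\overline h_i-\underline h_i>2\tau$ by (7). On every time interval of length $\tau$, one of the two constant delays $\underline h_i,\overline h_i$ therefore reads only zeros from $\psi^k$. Since $f(0)=0$, the function $\psi^k$ solves (1) on $[t_k,\infty)$ for suitable piecewise constant delays. Thus $V(\psi^k_{h_M})\le V(\psi^k_{t_k})$.

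Finally, $x_{h_M}=\bar x_{h_M}+\sum_k\psi^k_{h_M}$, so that $\sqrt{V(x_{h_M})}\le\Lambda\|\phi\|_\infty$. For $t\ge h_M$, the assumed decay and Lemma II.3 give $|x(t)|\le e^{-\kappa(t-h_M)}\sqrt{V(x_{h_M})}$. □

**Example III.8.** The assumptions of Corollary III.6 are compatible with superlinear growth. Let $h_M=1/2$, $A=[0,1/2]$ and $y(t)=z(t-h(t))$, and consider
$$\dot z=-y,\qquad\dot w=-w+w^2y-w^3 .$$
Put $E=\int_{t-1/2}^t\dot z(s)^2\,ds$ and $V_1=z(t)^2+\int_{-1/2}^0(\theta+\frac34)\dot z(t+\theta)^2\,d\theta$. Since $(z-y)^2\le E/2$, we have $y^2\le4V_1$ and
$$\dot V_1\le-2zy+\tfrac34y^2-E\le-\tfrac23V_1-\tfrac14y^2 .$$
Also $w^3y-w^4\le y^4/8$. The quartic functional $V=V_1^2+w^2/2$ therefore satisfies $\dot V\le-V$, and the system is $(\mathcal C,\mathcal H)$-UGAS.

**Remark III.9.** For polynomial functionals, one cannot simply work on $\mathcal C$ from the start. Suppose that $f(0,y,0)\ne0$ for some $y$. Then no continuous polynomial $V$ on $\mathcal C$ with $V(0)=0$ and $V(\phi)\ge\omega_1(|\phi(0)|)$ is nonincreasing along all frozen solutions with $u=0$.

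Indeed, choose uniformly bounded $b^k\in\mathcal B$ with pairwise disjoint supports, such that $C_ib^k=y_i$ on a subinterval of each $J_i$. With suitable piecewise constant delays, the solution from $b^k$ solves $\dot x=f(x,y,0)$, $x(0)=0$, on a time interval that does not depend on $k$. Hence $\inf_kV(b^k)>0$. But $b^k\to0$ weakly, and continuous polynomials on spaces of continuous functions on a compact set are weakly sequentially continuous [13].

### C. Arbitrary functionals and the dimension of the delayed signals

Without a structural assumption on the functional, the answer depends on the largest channel dimension $m=\max_im_i$. We use the classical fact that there is a surjection $[0,1]\to[0,1]^m$ that is Hölder continuous with exponent $1/m$ [14].

**Theorem III.10.**

*(i) Consider (1) with the delay set (2). If $0<\alpha\le1/m$, then $(\mathcal C^{0,\alpha},\mathcal H)$-ISS is equivalent to $(\mathcal C,\mathcal H)$-ISS. If $m=1$, then $(W,\mathcal H)$-ISS is also equivalent to $(\mathcal C,\mathcal H)$-ISS.*

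*(ii) For every $m\ge2$, there is a $C^\infty$ system (1) without input, with $n=m+1$, one channel of dimension $m$, $h_M=1$ and $A=[0,1]$, such that:*

- *it is $(X,\mathcal H)$-GES for $X=W$ and for every $X=\mathcal C^{0,\alpha}$ with $1/m<\alpha\le1$;*
- *it admits a functional that satisfies all assumptions of Corollary III.6(i) except finite type;*
- *a solution with $\phi\in\mathcal C^{0,1/m}$ and a measurable delay escapes in finite time.*

**Proof.** (i) By Lemma II.4, it suffices to deduce RFC from ISS in the smaller space. Take $\tau$, $J_i$ and $\varrho$ as before, with $\Theta=\emptyset$. Given $R$, choose a function $b$ that is supported in $J$ and Hölder continuous with exponent $1/m$, such that $C_ib(J_i)$ contains $\{C_i\xi:|\xi|\le R\}$ for every $i$. The map
$$\sigma_i(y)=\min\{s\in J_i:C_ib(s)=y\}$$
is lower semicontinuous on $C_ib(J_i)$, and hence Borel.

Let $\|\phi\|_\infty\le R$. At each $t\in[0,\tau]$ with $t-h_i(t)<0$, replace $h_i(t)$ by
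$$t-\sigma_i\big(C_i\phi(t-h_i(t))\big).$$
The new delays are measurable, and admissible by (7). With these delays, the initial condition $\varrho\,\phi(0)+b$ produces the same solution on $[0,\tau]$, as long as it exists. Its norm in $\mathcal C^{0,\alpha}$ is bounded in terms of $R$, and so is its norm in $W$ when $m=1$. The assumed ISS estimate thus bounds the solution on $[0,\tau]$. Iteration gives RFC.

(ii) *The system.* For $j\ge1$, let $G_j=[1,2]^m\cap2^{-j}\mathbb Z^m$. Choose a smooth curve $\eta:\mathbb R\to[1,2]^m$ with $G_j\subset\eta([j,j+1])$ for all $j$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, with $\chi_0(0)=1$ and $\chi_0=0$ on $[1,\infty)$. Put
$$\chi(r,y)=\chi_0\big(9(1+2^r)^2|y-\eta(r)|^2\big).$$
For $z\in\mathbb R^m$ and $r\in\mathbb R$, consider
$$\dot z=-z,\qquad\dot r=-r+r^2\chi\big(r,z(t-h(t))\big). \tag{11}$$
If $\chi(r,y)\ne0$, then $1\le|y|\le3\sqrt m$. If in addition $r\ge j$, then $|y-\eta(r)|<2^{-j}/3$.

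*Finite escape.* Choose an initial condition for $z$ that is Hölder continuous with exponent $1/m$ and maps $[-1/2,0]$ onto $[1,2]^m$. Let $r$ solve $\dot r=r^2-r$ with $r(0)=3$. It escapes at time $\ln(3/2)<1/2$. Before that time, set
$$h(t)=t-\min\{s\in[-1/2,0]:z(s)=\eta(r(t))\}.$$
This delay is measurable and takes values in $[0,1]$. It makes $\chi=1$, so $r$ solves (11).

*Exponential stability.* Put $q=1$ if $X=W$ and $q=1/\alpha$ if $X=\mathcal C^{0,\alpha}$. In both cases $1\le q<m$. For $s\ge0$, let
$$v(s)=\sup\Big(\sum_k|z(s_{k+1})-z(s_k)|^q\Big)^{1/q},$$
where the supremum is over finite increasing sequences in $[s-1,\infty)$. Since $z(t)=e^{-t}z(0)$ for $t\ge0$, we have $v(s)\le\Lambda e^{-s}\|\phi\|_X$.

The sign of $r$ is preserved, and $|r(t)|\le e^{-t}|r(0)|$ if $r(0)\le0$. So let $r(0)>0$. We claim that
$$r(t)\le r(s)+\Lambda v(s),\qquad t\ge s\ge0. \tag{12}$$
If $v(s)<1$, then $|z|<1$ on $[s-1,\infty)$, because $z$ tends to zero. Hence $\chi=0$ from time $s$ on, and (12) holds.

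If $v(s)\ge1$, let $j$ be the least integer with $j\ge\max(r(s),1)$ and $2^{j(m-q)}>(3v(s))^q$. Then $j+1\le r(s)+\Lambda v(s)$. Suppose that $z([s-1,\infty))$ met the open ball of radius $2^{-j}/3$ around every point of $G_j$. Ordering these visits in time would give $v(s)^q\ge2^{jm}(2^{-j}/3)^q$, contrary to the choice of $j$. Hence there is $r^*\in[j,j+1]$ with $\chi(r^*,z(t-h(t)))=0$ for all $t\ge s$. The constant $r^*$ is a supersolution of the scalar equation for $r$, and $r(s)\le r^*$. This proves (12), and in particular the solution is global.

The term $\chi$ can be nonzero only on $[0,1]$ and on one further interval of length at most $1+\ln(3\sqrt m)$. Outside these two intervals, $e^tr(t)$ is locally constant. On either of them, with left endpoint $s$, inequality (12) gives
$$e^tr(t)\le\Lambda\big(e^sr(s)+\|\phi\|_X\big).$$
We conclude that $|x(t)|\le\Lambda e^{-t}\|\phi\|_X$.

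*The functional.* As in the usual converse theorems (compare [5]), define
$$V(\phi)=\sup\{e^t|x(t)|^2:t\ge0,\ h\in\mathcal H\},\qquad\phi\in W.$$
It satisfies (4). Concatenating delays gives $V(x_t)\le e^{-t}V(\phi)$, and hence $D^+V\le-|x(t)|^2$. On a bounded subset of $W$, the terms with $t\ge T$ are uniformly small for large $T$. On $[0,T]$, the solutions are uniformly bounded, so they depend on $\phi$ in a Lipschitz way, uniformly in $h$. Therefore $V$ is continuous. □

**Remark III.11.** By Lemma II.3, system (11) is not UGAS in uniform norm even if only continuous delays are allowed. By Theorem III.2, no functional of finite type can prove its stability in $W$ through (6).

The proofs of Theorem III.10(i) and Lemma II.4 do not use the continuity of $\phi$. Under (2), $(\mathcal C,\mathcal H)$-ISS therefore extends to all bounded Borel initial conditions, such as those left by a state reset.

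### D. The case of fixed delays

System (3) has a scalar channel and a quadratic functional. Thus the nondegeneracy in (2) is needed both in Theorem III.2 and in Theorem III.10(i). Its degree three is also minimal.

**Proposition III.12.** *Consider (1) without input and with fixed positive delays. Let $V$ be a quadratic form that satisfies (4) and is nonincreasing along the solutions starting in $W$. Assume that for each $R$ there is $L$ such that*
$$|f(\xi,y)-f(\xi,0)|\le L(1+|\xi|),\qquad\xi\in\mathbb R^n,\ |y|\le R,$$
*as is the case for every polynomial $f$ of degree at most two. Then (1) is RFC. Hence it is UGAS in $W$ if and only if it is UGAS in $\mathcal C$.*

**Proof.** Let $h_0=\min_ih_i$. For $0<s<h_0$, define a symmetric matrix $S(s)$ by
$$\xi^\top S(s)\xi=\inf\{V(\psi):\psi\in W,\ \psi(0)=\xi,\ \psi=0\text{ on }[-h_M,-s]\}.$$
The right side is a quadratic form in $\xi$, being the infimum of a nonnegative quadratic form over the fibers of a linear surjection. We have $S(s)\succeq k_1I$. Since $S$ is nonincreasing, it is differentiable at some point $s_0$.

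Let $\psi$ be admissible in the infimum for $(s_0,\xi)$. For small $t\ge0$, the solution from $\psi$ solves $\dot x=f(x,0)$ with $x(0)=\xi$, so it does not depend on $\psi$. Moreover, $x_t$ is admissible for $(s_0+t,x(t))$. Taking the infimum over $\psi$ gives
$$x(t)^\top S(s_0+t)x(t)\le\xi^\top S(s_0)\xi .$$
Differentiating at $t=0$ yields $2\xi^\top S(s_0)f(\xi,0)\le-\xi^\top\dot S(s_0)\xi$. Hence, for $|y|\le R$,
$$2\xi^\top S(s_0)f(\xi,y)\le\Lambda\big(1+\xi^\top S(s_0)\xi\big),$$
where $\Lambda$ depends on $R$. Grönwall's inequality on successive intervals of length $h_0$ gives RFC, and Lemma II.4 completes the proof. □

## IV. Conclusion

For locally Lipschitz systems with discrete delays, a derivative-dependent functional of finite type that is valid on a product of nondegenerate delay intervals proves global stability in uniform norm. Neither a growth condition nor a separate proof of forward completeness is needed. Both hypotheses matter: finite escape can occur with a quadratic functional and a fixed delay, and also with a general continuous functional and an interval of delays. The results do not cover distributed delays in the vector field, or functionals that depend on the current value of the delay. System (3) shows that the latter would require further assumptions.
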